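\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}

\title{When Does Double Q-learning Converge?\\ An Exact Criterion and Sharp Thresholds for Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning converges for every discount factor $\gamma<1$ in any model with a nonexpansive backup, including zero-sum Markov games. Double Q-learning has been analyzed in Markov decision processes (MDPs), where the proofs first show that its two estimators approach each other. We show that this first step decides convergence in general, and that it can fail outside MDPs. To a Q-learning scheme with several estimators we attach a disagreement rate $\rho$. If $\gamma\rho<1$, the scheme satisfies a finite-time bound under synchronous and asynchronous sampling. For a broad class of symmetric schemes we prove the converse: if $\gamma\rho>1$, some finite model has an attracting wrong limit. We then compute sharp thresholds. In zero-sum Markov games the critical discount factor of double Q-learning is exactly $1/3$, and more estimators do not raise it. For every $\gamma>1/3$ there is a five-state deterministic game in which the algorithm, started from zero, converges to a wrong limit with probability one. In turn-based games, the symmetric pair is the only irreducible cross-evaluation scheme that converges for all $\gamma$, and the leave-one-out ensemble of size $K$ has threshold $(K-1)/(2K-3)$. Two simple changes to the target restore convergence in all zero-sum games.
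\end{abstract}

\section{Introduction}

The convergence of Q-learning uses very little about the maximum in its target. It is enough that the maximum is nonexpansive in the supremum norm \citep{ls96}. One may therefore replace it by the value of a matrix game, which gives minimax Q-learning \citep{littman94}, and keep convergence for every discount factor. This is the tabular basis of value-based methods for self-play and adversarial learning \citep{fan20}.

Q-learning uses one noisy table both to select an action and to evaluate it, which biases its target. Double Q-learning \citep{hasselt10} gives the two tasks to different tables. The idea is now standard in reinforcement learning \citep{hasselt16,fujimoto18} and has been extended to larger ensembles \citep{wang20,peer21}. It applies to games without change: one table supplies the equilibrium strategies, and another supplies the payoffs.

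The theory is narrower than the idea. \citet{xiong20} gave the first finite-time analysis of double Q-learning in MDPs. They bound the difference between the two tables, and then treat one table as a perturbed run of Q-learning. The first part rests on an inequality about two maximizers. It is not clear from the proof whether this inequality is a convenience or the reason that the algorithm works, nor whether the generality of Q-learning survives doubling. \emph{This paper determines which multi-estimator schemes converge, and for which discount factors.}

\subsection{Our contributions}

\begin{itemize}
\item \textbf{An exact criterion.} We define the disagreement rate $\rho$ of a scheme. It depends on the form of the target and not on rewards or transitions. We prove a finite-time bound when $\gamma\rho<1$ (Theorem~\ref{thm:upper}). For symmetric selection schemes, we prove failure on some finite model when $\gamma\rho>1$ (Theorem~\ref{thm:exact}). Thus, away from the threshold, such a scheme converges on all models if and only if a two-part proof of the above kind exists for it.

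\item \textbf{Sharp thresholds in games.} We classify the schemes in which each table selects and a weighted average of tables evaluates (Theorem~\ref{thm:class} and Table~\ref{tab:main}). With simultaneous moves, any amount of cross-evaluation destroys convergence for $\gamma$ near one. With alternating moves, two symmetric tables are safe and three or more are not.

\item \textbf{An explicit failure and two repairs.} We give a small game on which double Q-learning fails almost surely from zero initialization, with the usual learning rate $1/t^\omega$ (Theorem~\ref{thm:example}). We also give two double estimators for games that converge for all $\gamma<1$ (Corollary~\ref{cor:repair}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & MDPs & Turn-based games & Zero-sum games\\
\midrule
Q-learning (known) & $1$ & $1$ & $1$\\
Double Q-learning & $1$ (known) & $1$ & $1/3$\\
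Leave-one-out, $K\ge3$ tables & $1$ & $(K-1)/(2K-3)$ & $1/3$\\
Any irreducible weights $W$ & $1$ & $1$ iff $K=2$, $W=W^\top$ & $1/(1+\lambda_W)$\\
\bottomrule
\end{tabular}
\caption{Critical discount factors. The number $\lambda_W>0$ is defined in Section~\ref{sec:games}.}
\label{tab:main}
\end{table}

The main technical idea is a duality between convergence proofs and counterexamples. We iterate a map on convex sets of disagreements. If the iterates stay bounded, their limit defines a Lyapunov function. Otherwise one iterate reproduces itself, and the convex combinations that express this become the transition probabilities of a counterexample.

\subsection{Related work}

Asymptotic convergence of double Q-learning in MDPs is due to \citet{hasselt10}. The finite-time bound of \citet{xiong20} was improved by \citet{zhao21} to order $(1-\gamma)^{-7}\epsilon^{-2}$, using a constant learning rate. Theorem~\ref{thm:upper} follows the two-part plan of these works. \citet{weng20} study the asymptotic mean-squared error, and \citet{na24} analyze a variant with simultaneous updates. \citet{ren21} find non-optimal fixed points of double Q-learning under persistent approximation error. Our wrong limits involve no approximation error.

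For ensembles, \citet{lan20} prove convergence when the target is nonexpansive in all the tables. Cross-evaluation targets are discontinuous and fall outside that theorem. \citet{peer21} proposed the leave-one-out ensemble. \citet{wang20} state an asymptotic convergence theorem for a $K$-table version of double Q-learning in MDPs. Our MDP result allows arbitrary irreducible weights and has a rate.

Single-table Q-learning in games is analyzed by \citet{ls96} and, in finite time, by \citet{lee23}. We know of no earlier convergence theorem or counterexample for its double version. The closest phenomenon is in planning. The algorithm of \citet{pai69} freezes the strategies of both players. Their condition for convergence holds automatically when $\gamma<1/3$, and the algorithm can cycle \citep{vdw78}. The algorithm of \citet{hk66} freezes one player and always converges. Our second repair borrows that idea. Our definition of $\rho$ is modeled on the joint spectral radius \citep{rs60}, and our use of invariant convex sets follows that theory \citep{protasov96}, although the maps here are nonlinear and discontinuous.

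\section{Preliminaries on Q-learning and Its Multi-Estimator Versions}

Throughout, $\norm{\cdot}$ is the largest absolute entry, $\one$ is the all-ones vector, and $\spn(d)=\max_k d_k-\min_k d_k$.

\subsection{Q-learning}

A model has a finite state set and a finite set $U(s)$ of (joint) actions at each state $s$. Let $\cZ$ be the set of pairs $z=(s,a)$. Sampling $z$ returns a reward $R\in[-1,1]$ with mean $r(z)$ and a next state $s'\sim P(\cdot|z)$. Each state has a backup $f_s:\R^{U(s)}\to\R$ with $f_s(0)=0$ and $|f_s(x)-f_s(y)|\le\norm{x-y}$. For $\gamma\in(0,1)$, the equation
\[
Q^*(z)=r(z)+\gamma\sum_{s'}P(s'|z)\,f_{s'}(Q^*(s',\cdot))
\]
has a unique solution, and $\norm{Q^*}\le1/(1-\gamma)$. Q-learning moves $Q(z)$ toward $R+\gamma f_{s'}(Q(s',\cdot))$.

We use three nested classes. In an \emph{MDP}, every backup is a maximum. In a \emph{turn-based game}, each backup is a maximum or a minimum. In a \emph{zero-sum Markov game}, $U(s)$ is the set of cells of a matrix and $f_s=\val$ is its minimax value, with the row player maximizing. In all three classes $f(x)=\langle p(x),x\rangle$. Here $p(x)$ is the point mass at an optimal action, or the product of optimal strategies of the two players. Ties are broken by a fixed measurable rule.

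\subsection{Q-learning with several estimators}

We keep $K\ge2$ tables $Q^1,\dots,Q^K$. Their entries at a state form an array $X=Q(s)\in\R^{U(s)\times K}$. We write $X^k\in\R^{U(s)}$ for the part in table $k$, and we call $X(a)\in\R^K$ the \emph{profile} of action $a$. Put $\spn(X)=\max_a\spn(X(a))$.

A \emph{rule} for a backup $f$ is a measurable map $F:\R^{U\times K}\to\R^K$ with
\begin{equation}\label{eq:rule}
\norm{F(X)}\le\norm X,\qquad |F^k(X)-f(X^k)|\le\Lambda\spn(X)\quad\text{for all }k.
\end{equation}
In particular, $F$ gives the Q-learning target when the tables agree. A \emph{scheme} is a family of rules with common $K$ and $\Lambda\ge1$. A model for the scheme assigns one of its rules $F_s$, with the corresponding backup, to each state.

\begin{algorithm}[ht]
\caption{Q-learning with $K$ estimators}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} tables with $\norm{Q_1}\le1/(1-\gamma)$; deterministic nonincreasing rates $\alpha_t\in(0,1]$.
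\FOR{$t=1,2,\dots$}
\STATE Choose a set $\cZ_t\subseteq\cZ$, possibly depending on the past.
\STATE Draw $k=k_t$ uniformly from $\{1,\dots,K\}$, independently.
\FOR{each $z\in\cZ_t$}
\STATE Draw a fresh sample $(R,s')$ for $z$.
\STATE $Q^k_{t+1}(z)=(1-\alpha_t)Q^k_t(z)+\alpha_t\big(R+\gamma F^k_{s'}(Q_t(s'))\big)$.
\ENDFOR
\STATE Leave all other entries unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main} we also allow $F^k(X)$ to be replaced by a freshly randomized quantity with mean $F^k(X)$ and absolute value at most $\norm X$.

Our main example is \emph{cross-evaluation} with an irreducible stochastic $K\times K$ matrix $W$:
\begin{equation}\label{eq:cross}
F^k_W(X)=\sum_{l}W_{kl}\,\langle p(X^k),X^l\rangle .
\end{equation}
It satisfies \eqref{eq:rule} with $\Lambda=1$. The \emph{leave-one-out} weights are $W_{kl}=1/(K-1)$ for $l\ne k$. For $K=2$ they give double Q-learning. Other examples in MDPs are the clipped rule $F^k(X)=\min_l\langle p(X^k),X^l\rangle$, after \citet{fujimoto18}, and the Maxmin rule $F^k(X)=\max_a\min_lX^l(a)$ of \citet{lan20}.

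\begin{assumption}[Covering number]\label{asp:cover}
Every $L$ consecutive sets $\cZ_t$ together contain all of $\cZ$.
\end{assumption}

Synchronous learning is the case $L=1$. Asynchronous learning has $|\cZ_t|=1$. We assume coverage by the visits, whereas \citet{xiong20} assume it for each table's own updates.

\begin{lemma}\label{lem:bounded}
All table entries and sampled targets in Algorithm~\ref{alg:main} have absolute value at most $V_{\max}/2$, where $V_{\max}=2/(1-\gamma)$.
\end{lemma}

This follows by induction from \eqref{eq:rule} and the identity $1+\gamma/(1-\gamma)=1/(1-\gamma)$.

\begin{definition}\label{def:critical}
Consider samplings that satisfy Assumption~\ref{asp:cover} and polynomial rates $\alpha_t=ct^{-\omega}$, with $c\in(0,1]$ and $\omega\in(0,1)$.
\begin{itemize}
\item A scheme \emph{converges at $\gamma$} if all tables tend to $Q^*$ almost surely, for every model, initialization, sampling and rate.
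\item It \emph{fails at $\gamma$} if there is a model in which, from zero tables and for every sampling and rate, the tables converge with positive probability to limits that are not all equal.
\item It has \emph{critical discount factor} $\gamma_c\le1$ if it converges on $(0,\gamma_c)$ and fails on $(\gamma_c,1)$.
\end{itemize}
\end{definition}

\section{Main results}

We state the general criterion, apply it to games, and then outline the proof of the converse. Complete proofs are in the Supplementary Materials.

\subsection{An exact convergence criterion}

A \emph{gauge} is a convex, positively homogeneous function $N:\R^K\to\R$ that vanishes on $\R\one$ and is positive elsewhere. It need not satisfy $N(-d)=N(d)$. After rescaling, $\spn\le N\le\chi\spn$ for some $\chi\ge1$. Write $N(X)=\max_aN(X(a))$. Let $\rho_N$ be the least constant such that
\[
N(F(X))\le\rho_N\,N(X)\qquad\text{for all rules $F$ of the scheme and all $X$}.
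\]
The \emph{disagreement rate} of the scheme is $\rho=\inf_N\rho_N$. By \eqref{eq:rule}, $\rho\le\rho_{\spn}\le1+2\Lambda$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asp:cover} holds and that $\gamma\rho_N<1$ for a gauge with $\spn\le N\le\chi\spn$. Fix $T\ge3$ and $\delta\in(0,1)$. Put $n=\lfloor T/3\rfloor$, $g=1-\gamma\max\{1,\rho_N\}$ and $\iota=\ln(2K|\cZ|T^2/\delta)$. With probability at least $1-\delta$,
\[
\max_k\norm{Q^k_T-Q^*}\le\frac{4\Lambda\chi}{(1-\gamma)^2}\left[\frac{\sqrt{8K\alpha_n\iota}}{1-\gamma\rho_N}+\exp\left(-\frac{g\,\alpha_T}{K}\Big\lfloor\frac nL\Big\rfloor\right)\right].
\]
In particular, the scheme converges at every $\gamma$ with $\gamma\rho<1$.
\end{theorem}

Let $\Gamma=K\Lambda^2\chi^2(1-\gamma)^{-4}(1-\gamma\rho_N)^{-2}\epsilon^{-2}$. Accuracy $\epsilon$ is reached in $\tilde O\big(\Gamma^{1/\omega}+(KL/g)^{1/(1-\omega)}\big)$ iterations with $\alpha_t=t^{-\omega}$, and in $\tilde O(KL\Gamma/g)$ iterations with a tuned constant rate. Synchronous double Q-learning in MDPs has $\rho_{\spn}=\chi=\Lambda=L=1$. These counts then reduce to those of \citet{xiong20} and \citet{zhao21}, respectively.

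For the converse, call $X$ \emph{regular} for $F$ if $\norm{F(X')-F(X)}\le\norm{X'-X}$ for all $X'$ near $X$. A \emph{symmetric selection scheme} is one whose rules have three properties:
\begin{enumerate}
\item[(i)] permuting the tables permutes the coordinates of $F$ in the same way;
\item[(ii)] $F(cX)=cF(X)$ for $c>0$;
\item[(iii)] every $X$ is a limit of regular points $X_n$ with $F(X_n)\to F(X)$.
\end{enumerate}
Break ties toward the first action. Then the clipped and Maxmin rules qualify, and so do the double and leave-one-out rules in MDPs and turn-based games. For (iii), number the actions $a=1,2,\dots$ and subtract $\varepsilon a\one$ from $X(a)$, or add it at a minimizing state. For small $\varepsilon>0$ this keeps every selection and makes it strict. What remains locally is an average, maximum or minimum of entries.

\begin{theorem}\label{thm:exact}
Every symmetric selection scheme has a critical discount factor, and it equals $\gamma_c=1/\max\{1,\rho\}$.
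\end{theorem}

So, away from the threshold, there are only two possibilities. Either the scheme obeys Theorem~\ref{thm:upper} on every model, or it has an attracting wrong limit on some model. In particular, its synchronous and asynchronous versions have the same threshold.

\subsection{Double and ensemble Q-learning in games}\label{sec:games}

Let $S_W$ be the matrix with off-diagonal entries $W_{kl}$ and diagonal entries $1-W_{kk}$, the signless Laplacian of $W$. Let $\lambda_W>0$ be its Perron eigenvalue. General weights need not satisfy (i), and mixed equilibria need not satisfy (iii). We therefore prove the failures below by explicit constructions.

\begin{theorem}\label{thm:class}
Consider cross-evaluation \eqref{eq:cross} with $K\ge2$, irreducible $W$, and any tie-breaking rule.
\begin{enumerate}
\item[(a)] In MDPs, it converges at every $\gamma<1$.
\item[(b)] In turn-based games, it converges at every $\gamma<1$ if $K=2$ and $W$ is symmetric. In all other cases it fails for all $\gamma$ sufficiently close to one. For leave-one-out weights, $\gamma_c=(K-1)/(2K-3)$.
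\item[(c)] In zero-sum Markov games, $\gamma_c=1/(1+\lambda_W)$.
\end{enumerate}
\end{theorem}

If $W$ has constant diagonal $w$, the rows of $S_W$ sum to $2(1-w)$, and part (c) gives $\gamma_c=1/(3-2w)$. If no table evaluates its own selection, the threshold is therefore $1/3$, whatever the number of tables and however they are connected.

The next theorem shows that failure need not be a rare event. It also needs neither noise nor mixed strategies.

\begin{theorem}\label{thm:example}
For every $\gamma\in(1/3,1)$ there is a deterministic zero-sum Markov game with five states and at most two actions per player with the following property. Run synchronous double Q-learning from zero tables with $\alpha_t=t^{-\omega}$, $\omega\in(0,1]$, selecting the first actions when a payoff matrix is zero. Almost surely, both tables converge to limits at distance $\gamma/2$ from $Q^*$. At one state the two limits agree with each other and strictly prefer a suboptimal action.
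\end{theorem}

By the last sentence, averaging the final tables does not remove the error. Changing the target does.

\begin{corollary}\label{cor:repair}
The following schemes converge at every $\gamma<1$ in zero-sum Markov games.
\begin{enumerate}
\item[(a)] \emph{Independent selector.} Draw a second uniform index $i$, independently of $k_t$, and update table $k_t$ using $F_W^i$. With a tuned constant rate, $\tilde O(K^2L(1-\gamma)^{-5}\epsilon^{-2})$ iterations suffice.
\item[(b)] \emph{One-sided doubling.} Let $K=2$ and let $\pi^k$ be an optimal row strategy for $X^k$. Use $F^k(X)=\min_j\sum_i\pi^k_iX^{3-k}(i,j)$. With a tuned constant rate, $\tilde O(L(1-\gamma)^{-7}\epsilon^{-2})$ iterations suffice. If $X^1$ and $X^2$ are independent with common mean $M$, then $\E F^k(X)\le\val(M)$.
\end{enumerate}
\end{corollary}

The last inequality extends to games the one-step guarantee against overestimation that motivated \citet{hasselt10}.

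\subsection{Proof Sketch of Theorem~\ref{thm:exact}}

Theorem~\ref{thm:upper} gives convergence below the threshold. Failure above it is proved in three parts.

\textbf{Part I: From a trap to a wrong limit.} A reward adds a multiple of $\one$ to a profile, and a transition takes a convex combination. So a finite family of arrays is a fixed point of the mean update in some model as soon as its discounted targets generate its own profiles by these two operations. If the arrays are regular and the tables disagree, we call the family a trap. A trap attracts nearby iterates, and reward noise can carry the iterates to it.

\textbf{Part II: A set that reproduces itself.} For a convex set $C$ of disagreements, let $\Phi(C)$ be the closed convex hull of the target disagreements obtainable from profiles in $C$. Fix $\lambda\in(1/\gamma,\rho)$ and repeatedly enlarge a ball by $\lambda^{-1}\Phi$. A bounded limit would define a gauge with rate at most $\lambda$, so the sets are unbounded. Symmetry forces them to grow in every direction. Once they strictly contain the initial ball, we obtain $\lambda C\subseteq\Phi(C)$.

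\textbf{Part III: Extracting a finite trap.} Since $\gamma\lambda>1$, this inclusion has room to spare. Compactness then reduces it to finitely many regular arrays.

\section{Conclusion}

For symmetric selection schemes, contraction of the disagreement between estimators is the exact condition for convergence, apart from the boundary case $\gamma\rho=1$. Cross-evaluation has this property at all discount factors in MDPs. It keeps it in turn-based games only with two symmetric tables, and always loses it when moves are simultaneous.

We have not determined the behavior at the critical discount factor, or the exact turn-based threshold for general $W$. We do not claim that the rates in Theorem~\ref{thm:upper} are optimal. Outside Theorem~\ref{thm:example}, we show that the failure probability is positive but do not quantify it.

\section*{Broader Impact}

This work is theoretical. It shows that a technique that is sound for one agent can lose its guarantee in self-play or adversarial training. The examples are worst cases and do not indicate how often this happens in applications.

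\newpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\section{Proof of Theorem~\ref{thm:upper}}

Part I separates the sampling noise from the iterates. Part II bounds the disagreement, and Part III bounds the distance to $Q^*$.

\subsection{Part I: Separating the noise}

\textbf{Step 1: The mean update.} Let $\cH_t$ be generated by $\cZ_t$ and everything before iteration $t$. Define
\[
\mu_t(z)=\frac{\alpha_t}{K}\,1\{z\in\cZ_t\},\qquad G_t(z)=r(z)\one+\gamma\sum_{s'}P(s'|z)F_{s'}(Q_t(s'))\in\R^K .
\]
For $z\in\cZ_t$, let $\Delta^k_t(z)$ be the sampled target for table $k$ minus $Q^k_t(z)$, and put
\[
w^k_t(z)=K\,1\{k_t=k\}\,\Delta^k_t(z)-\big(G^k_t(z)-Q^k_t(z)\big).
\]
For $z\notin\cZ_t$ put $w_t(z)=0$. Then, entrywise, $Q_{t+1}=(1-\mu_t)Q_t+\mu_t(G_t+w_t)$. Given $\cH_t$, each entry of $w_t$ has mean zero. By Lemma~\ref{lem:bounded} it lies in an interval of length $2KV_{\max}$.

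Fix integers $1\le n<T$. Set $\xi_n=0$, $\xi_{t+1}=(1-\mu_t)\xi_t+\mu_tw_t$ and $Y_t=Q_t-\xi_t$. Then
\begin{equation}\label{eq:Y}
Y_n=Q_n,\qquad Y_{t+1}(z)=(1-\mu_t(z))Y_t(z)+\mu_t(z)G_t(z).
\end{equation}

\textbf{Step 2: Bounding $\xi_t$.}

\begin{lemma}\label{lem:noise}
Let $\eta=V_{\max}\sqrt{2K\alpha_n\ln(2K|\cZ|T^2/\delta)}$. Given $\cH_n$, with probability at least $1-\delta$ we have $\norm{\xi_t}\le\eta$ for all $t\in[n,T]$.
\end{lemma}

\begin{proof}
Fix one entry and $\theta\in\R$. Let $\sigma^2=K\alpha_nV_{\max}^2$ and $M_t=\exp(\theta\xi_t-\theta^2\sigma^2/2)$. Hoeffding's lemma and $\mu_t\le\alpha_n/K$ give
\[
\E[e^{\theta\mu_tw_t}\mid\cH_t]\le e^{\theta^2\mu_t^2K^2V_{\max}^2/2}\le e^{\mu_t\theta^2\sigma^2/2}.
\]
Hence $\E[M_{t+1}\mid\cH_t]\le M_t^{1-\mu_t}\le M_t+1$. Since $M_n\le1$, we get $\E[M_t\mid\cH_n]\le T$. By Markov's inequality with $\theta=\pm\eta/\sigma^2$, the event $|\xi_t|>\eta$ has conditional probability at most $2Te^{-\eta^2/(2\sigma^2)}$. Sum over the $K|\cZ|$ entries and the at most $T$ times.
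\end{proof}

\textbf{Step 3: A deterministic recursion.}

\begin{lemma}\label{lem:contract}
Let $\beta\in[0,1)$, $b\ge0$ and $m\le m'\le T$. Suppose that the vectors $y_t\in[0,\infty)^{\cZ}$ satisfy
\[
y_{t+1}(z)\le(1-\mu_t(z))y_t(z)+\mu_t(z)(\beta\norm{y_t}+b),\qquad m\le t<m' .
\]
Then
\[
\norm{y_{m'}}\le\frac b{1-\beta}+\Big(\norm{y_m}-\frac b{1-\beta}\Big)_+\exp\left(-\frac{(1-\beta)\alpha_T}{K}\Big\lfloor\frac{m'-m}L\Big\rfloor\right).
\]
\end{lemma}

\begin{proof}
Put $x_t(z)=y_t(z)-b/(1-\beta)$ and $\bar x_t=\max_z(x_t(z))_+$. Then $x_{t+1}\le(1-\mu_t)x_t+\mu_t\beta\bar x_t$, so $\bar x_t$ is nonincreasing. Let $q=1-(1-\beta)\alpha_T/K$, and consider $L$ iterations starting at $t_0$. Each visit to $z$ leaves $x(z)\le q\bar x_{t_0}$, and the other iterations do not increase $x(z)$. Every $z$ is visited, so $\bar x_{t_0+L}\le q\bar x_{t_0}$. Iterate this inequality.
\end{proof}

\subsection{Part II: Bounding the disagreement}

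Take $n=\lfloor T/3\rfloor$ and work on the event of Lemma~\ref{lem:noise}. Let $\zeta=\exp(-g\alpha_T\lfloor n/L\rfloor/K)$ and $y_t(z)=N(Y_t(z))$. A gauge is subadditive, so $N(Q_t(z))\le y_t(z)+2\chi\eta$. It also vanishes on constants, so
\[
N(G_t(z))\le\gamma\rho_N\max_{z'}N(Q_t(z'))\le\gamma\rho_N(\norm{y_t}+2\chi\eta).
\]
By \eqref{eq:Y} and convexity, Lemma~\ref{lem:contract} applies with $m=n$, $\beta=\gamma\rho_N$ and $b=2\gamma\rho_N\chi\eta$. Since $\norm{y_n}\le\chi V_{\max}$, for all $z$ and all $t\in[2n,T]$ we obtain
\begin{equation}\label{eq:D}
\spn(Q_t(z))\le\norm{y_t}+2\chi\eta\le D:=\frac{2\chi\eta}{1-\gamma\rho_N}+\chi V_{\max}\zeta .
\end{equation}

\subsection{Part III: Bounding $\norm{Q^k_T-Q^*}$}

Fix $k$, and now let $y_t(z)=|Y^k_t(z)-Q^*(z)|$. For $t\in[2n,T]$, \eqref{eq:rule} and \eqref{eq:D} give
\[
|G^k_t(z)-Q^*(z)|\le\gamma\big(\Lambda D+\norm{Q^k_t-Q^*}\big)\le\gamma\norm{y_t}+\eta+\Lambda D .
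\]
Apply Lemma~\ref{lem:contract} with $m=2n$, $\beta=\gamma$ and $b=\eta+\Lambda D$. We have $\norm{y_{2n}}\le V_{\max}+\eta$ and $D\ge2\eta+V_{\max}\zeta$. Therefore
\[
\norm{Q^k_T-Q^*}\le\eta+\frac{\eta+\Lambda D}{1-\gamma}+V_{\max}\zeta\le\frac{2\Lambda D}{1-\gamma}.
\]
Substituting $D$, $\eta$ and $V_{\max}$ gives the stated bound.

If $\gamma\rho<1$, some gauge has $\gamma\rho_N<1$. For a polynomial rate and $\delta=T^{-2}$ the bound tends to zero. Almost sure convergence follows from the Borel--Cantelli lemma. \qed

\section{Proof of Theorem~\ref{thm:exact}}

By Theorem~\ref{thm:upper}, it remains to prove failure when $\gamma\rho>1$. Part I holds for every scheme and is used again in Appendix~\ref{app:class}.

\subsection{Part I: From a trap to a wrong limit}

\begin{definition}
A \emph{trap at $\gamma$} is a finite family of rules $F_s$ of the scheme and regular points $X_s$, $s\in I$, such that some profile $X_s(a)$ is not constant and
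\begin{equation}\label{eq:trap}
X_s(a)\in\R\one+\gamma\conv\big(\{0\}\cup\{F_{s'}(X_{s'}):s'\in I\}\big)\qquad\text{for all }s,a .
\end{equation}
\end{definition}

The hull contains $0$, so a trap at $\gamma$ is also a trap at every larger discount factor.

\begin{proposition}\label{prop:trap}
If a scheme has a trap at $\gamma$ with $\norm{X_s}\le1/8$ for all $s$, then it fails at $\gamma$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The model.} The states are the elements of $I$ and one more state $o$, which has any rule of the scheme and $X_o=0$. By \eqref{eq:rule}, $F_o(0)=0$ and $X_o$ is regular. By \eqref{eq:trap} there are numbers $r(s,a)$ and probability vectors $P(\cdot|s,a)$ with
\[
X_s(a)=r(s,a)\one+\gamma\sum_{s'}P(s'|s,a)F_{s'}(X_{s'}).
\]
At $o$ we take $r=0$ and a self-loop. The identity and \eqref{eq:rule} give $|r|\le1/4$. Let each sampled reward be $r(s,a)$ plus independent noise, uniform on $[-3/4,3/4]$.

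Define $\bar Q(s)=X_s$ and $\varepsilon_t=\norm{Q_t-\bar Q}$. By regularity there is $\kappa\in(0,1/8]$ such that
\begin{equation}\label{eq:local}
\varepsilon_t\le\kappa\quad\Longrightarrow\quad\norm{G_t-\bar Q}\le\gamma\varepsilon_t .
\end{equation}
Fix any sampling and polynomial rate as in Definition~\ref{def:critical}.

\textbf{Step 2: Iterates near $\bar Q$ converge to it.} Apply Lemma~\ref{lem:noise} on $[n,2n]$ with $\delta=1/n$, and call the resulting bound $\eta_n$. Then $\eta_n\to0$ and $n\alpha_{2n}\to\infty$. Choose $n_0\ge4$ so that, for all $n\ge n_0$,
\[
b_n:=\frac{2\eta_n}{1-\gamma}\le\frac\kappa4,\qquad \exp\left(-\frac{(1-\gamma)\alpha_{2n}}K\Big\lfloor\frac nL\Big\rfloor\right)\le\frac12 .
\]
Suppose that $\varepsilon_n\le\kappa/2$ and that the noise bound holds on $[n,2n]$. Put $y_t(z)=\norm{Y_t(z)-\bar Q(z)}$. While $\varepsilon_t\le\kappa$, \eqref{eq:Y} and \eqref{eq:local} give the hypothesis of Lemma~\ref{lem:contract} with $\beta=\gamma$ and $b=\eta_n$. That lemma then yields $\varepsilon_{t+1}\le\varepsilon_n+b_n<\kappa$. By induction this holds throughout the block, and
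\[
\max_{n\le t\le2n}\varepsilon_t\le\varepsilon_n+b_n,\qquad\varepsilon_{2n}\le\frac{\varepsilon_n}2+b_n\le\frac\kappa2 .
\]
Use this for $n=n_0,2n_0,4n_0,\dots$. Given $\cH_{n_0}$, all the noise bounds hold with probability at least $1-2/n_0\ge1/2$. If they hold and $\varepsilon_{n_0}\le\kappa/2$, then $\varepsilon_t\to0$, because $b_n\to0$.

\textbf{Step 3: Reaching the neighborhood from zero.} Consider the event that, before time $n_0$, the following two things happen.
\begin{itemize}
\item The indices $k_t$ cycle through the tables, spending $L$ iterations on each.
\item Every target used is within $\kappa/4$ of the corresponding entry of $\bar Q$.
\end{itemize}
As long as this has happened, $\norm{Q_t}\le1/4$. The second requirement then asks that each reward noise lie in an interval of length $\kappa/2$, centered at a point of absolute value at most $1/8+1/4+1/4$. This interval lies inside $[-3/4,3/4]$. So each iteration meets both requirements with conditional probability at least $K^{-1}(\kappa/3)^{|\cZ|}$, and the event has positive probability.

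On this event, each entry of $Q_{n_0}$ is a convex combination of zero and of numbers within $\kappa/4$ of the corresponding entry of $\bar Q$. The weight of zero is at most $(1-\alpha_{n_0})^{\lfloor(n_0-1)/(KL)\rfloor}$, which tends to zero as $n_0\to\infty$. For large $n_0$ we therefore have $\varepsilon_{n_0}\le\kappa/2$. By Step 2, $Q_t\to\bar Q$ with positive probability. The tables of $\bar Q$ are not all equal.
\end{proof}

\subsection{Part II: A set that reproduces itself}

Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and let $B=\{d\in\one^\perp:\spn(d)\le1\}$. For a compact convex set $C\subset\one^\perp$ containing $0$, let $h_C(u)=\max_{d\in C}\langle u,d\rangle$ and
\[
\Phi(C)=\overline{\conv}\,\{\Pi F(X):\ F\text{ is a rule of the scheme},\ \Pi X(a)\in C\text{ for all }a\}.
\]
This set contains $0$, and it is compact because $\rho_{\spn}<\infty$. The map $\Phi$ preserves inclusion. By (ii), $\Phi(cC)=c\Phi(C)$ for $c>0$. By (i), $\Phi$ preserves invariance under permutations of the coordinates.

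\textbf{Step 1: Symmetric sets grow in all directions.}

\begin{lemma}\label{lem:round}
If $C\subset\one^\perp$ is convex and permutation invariant and $d\in C$, then $C\supseteq\frac{\spn(d)}{(K-1)^2}B$.
\end{lemma}

\begin{proof}
Averaging $d$ over all permutations shows that $0\in C$. Let $d_i$ be the largest coordinate of $d$. The coordinates sum to zero, so $d_i\ge\spn(d)/K$. Averaging over the permutations that fix $i$ gives $\frac K{K-1}d_i\Pi e_i\in C$, where $e_i$ is the $i$th basis vector. Hence $\frac{\spn(d)}{K-1}\Pi e_l\in C$ for every $l$. Finally, each $x\in B$ equals $\sum_l(x_l-\min_jx_j)\Pi e_l$. These coefficients are nonnegative and sum to at most $K-1$.
\end{proof}

\textbf{Step 2: Iterating $\Phi$.}

\begin{lemma}\label{lem:expand}
If $0<\lambda<\rho$, there is a compact convex $C\subset\one^\perp$ with $B\subseteq C$ and $\lambda C\subseteq\Phi(C)$.
\end{lemma}

\begin{proof}
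Let $C_0=B$ and $C_{n+1}=\conv(B\cup\lambda^{-1}\Phi(C_n))$. These sets are compact, convex, permutation invariant and increasing.

Suppose their union is bounded, and let $C_\infty$ be its closure. On the unit sphere of $\one^\perp$, the functions $h_{C_n}$ increase uniformly to $h_{C_\infty}\ge h_B>0$. So for each $c\in(0,1)$ we have $cC_\infty\subseteq C_n$ for large $n$. Therefore
\[
c\,\Phi(C_\infty)\subseteq\Phi(C_n)\subseteq\lambda C_\infty .
\]
Letting $c\to1$ gives $\Phi(C_\infty)\subseteq\lambda C_\infty$. Now $N(d)=\inf\{c>0:\Pi d\in cC_\infty\}$ is a gauge. It satisfies $N(F(X))\le\lambda N(X)$, by (ii) if $N(X)>0$ and by \eqref{eq:rule} if $N(X)=0$. This contradicts $\lambda<\rho$.

The union is therefore unbounded. By Lemma~\ref{lem:round}, $C_n\supseteq2B$ for some $n\ge1$. On the unit sphere we have $h_{C_n}=\max\{h_B,\lambda^{-1}h_{\Phi(C_{n-1})}\}$ and $h_{C_n}>h_B$. Thus $\lambda C_n=\Phi(C_{n-1})\subseteq\Phi(C_n)$.
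\end{proof}

\subsection{Part III: Extracting a finite trap}

Suppose $\gamma\rho>1$. Choose $\lambda\in(1/\gamma,\rho)$ and $\theta\in(1,\gamma\lambda)$, and take $C$ from Lemma~\ref{lem:expand}. For each unit vector $u\in\one^\perp$ we have $\gamma h_{\Phi(C)}(u)>\theta h_C(u)$. So there are a rule $F$ and an array $X$, with all profiles in $C+\R\one$, such that
\begin{equation}\label{eq:witness}
\gamma\langle u,F(X)\rangle>\theta h_C(u).
\end{equation}
The set $C$ lies in the interior of $\theta C$ relative to $\one^\perp$. By (iii), we may replace $X$ by a regular point whose profiles lie in $\theta C+\R\one$ and which still satisfies \eqref{eq:witness}.

For this pair $(F,X)$, inequality \eqref{eq:witness} holds on an open set of directions. Finitely many such sets cover the sphere. Let $(F_s,X_s)_{s\in I}$ be the corresponding pairs. Comparing support functions gives
\[
\theta C\subseteq\gamma\conv\{\Pi F_s(X_s):s\in I\},
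\]
which implies \eqref{eq:trap}. Some $F_s(X_s)$ is not constant, so by \eqref{eq:rule} some profile is not constant. We have a trap. By (ii) we can rescale it so that $\norm{X_s}\le1/8$, and Proposition~\ref{prop:trap} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

Write $F=F_W$. We prove convergence by exhibiting a gauge and applying Theorem~\ref{thm:upper}. We prove failure by exhibiting a trap and applying Proposition~\ref{prop:trap}.

A cell is a \emph{strict saddle point} if it is the unique maximum of its column and the unique minimum of its row. The optimal strategies are then unique, since each must be a best response to the other player's saddle action. They do not change under small perturbations. Thus, if every table of $X$ has a strict saddle point or a unique optimal action, each $F^k$ is a fixed average of entries near $X$, and $X$ is regular. All traps below have this form. Multiplying them by a positive constant preserves the selections, so the normalization in Proposition~\ref{prop:trap} can always be met.

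\subsection{Part I: MDPs}

Let $\nu>0$ be the stationary distribution of $W$, and put
\[
N(d)=\max_k\,(d-Wd)_k .
\]
Since $\nu^\top(d-Wd)=0$, we have $N(d)\ge0$, with equality only if $d=Wd$. By irreducibility this means that $d$ is constant. So $N$ is a gauge. Let $a_l$ be the action selected by table $l$. Then
\[
F^k(X)=\sum_lW_{kl}X^l(a_k)\le\sum_lW_{kl}X^l(a_l)\le\sum_lW_{kl}\big(F^l(X)+N(X)\big).
\]
The last step uses $X^l(a_l)-F^l(X)=(X(a_l)-WX(a_l))_l$. Hence $\rho_N\le1$, which proves (a).

\subsection{Part II: Turn-based games}

\textbf{Step 1: The gauge.} At a maximizing state, $X^j(a_j)\ge X^j(a_i)$. So, for $i\ne j$,
\begin{align*}
F^i(X)-F^j(X)&\le\sum_{l\ne j}W_{il}\big(X^l(a_i)-X^j(a_i)\big)+\sum_{l\ne j}W_{jl}\big(X^j(a_j)-X^l(a_j)\big)\\
&\le(2-W_{ij}-W_{jj})\spn(X).
\end{align*}
Negating $X$ gives the same bound for $F^j-F^i$ at a minimizing state. Thus $\rho_{\spn}\le\max_{i\ne j}(2-W_{ij}-W_{jj})$. The right side is $1$ if $K=2$ and $W$ is symmetric. It is $(2K-3)/(K-1)$ for leave-one-out weights. This proves the convergence claims in (b).

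\textbf{Step 2: Choosing a dissenting table.} Unless $K=2$ and $W$ is symmetric, some $j$ has $\nu_j<1/2$. For $\beta\in[0,1]$, define $v=v(\beta)\in\R^K$ by
\[
v_j=0,\qquad v_i=1+\beta(Wv)_i\quad(i\ne j).
\]
Deleting row and column $j$ from the irreducible matrix $W$ leaves a matrix of spectral radius less than one. So $v$ is given by a convergent Neumann series. It is continuous and nondecreasing in $\beta$, and $v_i\ge1$ for $i\ne j$.

Since $W_{jj}<1$, the function $\psi(\beta)=\beta(Wv)_j$ is continuous and strictly increasing, with $\psi(0)=0$. At $\beta=1$, the identity $\nu^\top(v-Wv)=0$ gives
\[
\psi(1)=\frac{1-\nu_j}{\nu_j}>1 .
\]
(This is Kac's formula for the mean return time to $j$.) Hence $\psi(\gamma_j)=1$ for a unique $\gamma_j\in(0,1)$. For leave-one-out weights with $K\ge3$, we have $\psi(\beta)=\beta/(1-\beta\frac{K-2}{K-1})$, so $\gamma_j=(K-1)/(2K-3)$.

\textbf{Step 3: The trap.} Let $\gamma>\gamma_j$. Choose $\beta\in(\gamma_j,\gamma]$ so close to $\gamma_j$ that $\varepsilon=(Wv)_j-1/\beta$ lies in $(0,2)$. Take a maximizing state with two actions and profiles
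\[
X(1)=-v,\qquad X(2)=v-\varepsilon\one .
\]
Table $j$ strictly prefers action 1. Every other table strictly prefers action 2, because $2v_i>\varepsilon$. For $i\ne j$,
\[
F^i(X)-F^j(X)=(Wv)_i-\varepsilon+(Wv)_j=(Wv)_i+\frac1\beta=\frac{v_i}\beta .
\]
Thus $\beta F(X)\in v+\R\one$. Add a minimizing state with array $-X$. Its target is $-F(X)$. All four profiles lie in $\pm v+\R\one$, and $v$ is not constant. The two states therefore form a trap at $\beta$, and hence at $\gamma$. This completes (b).

\subsection{Part III: Zero-sum Markov games}

The matrix $S_W$ is nonnegative and irreducible. It has a positive eigenvector $m$, so that
\begin{equation}\label{eq:perron}
\sum_{l\ne k}W_{kl}(m_k+m_l)=\lambda_Wm_k\qquad\text{for all }k .
\end{equation}

\textbf{Step 1: The gauge.} Let $N(d)=\max_{i\ne j}(d_i-d_j)/(m_i+m_j)$. Then $\norm{X^i-X^j}\le(m_i+m_j)N(X)$. Put $v_k=\val(X^k)$. Since $\val$ is nonexpansive, $N(v)\le N(X)$. By \eqref{eq:perron},
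\[
|F^k(X)-v_k|=\Big|\sum_{l\ne k}W_{kl}\langle p(X^k),X^l-X^k\rangle\Big|\le\lambda_Wm_kN(X).
\]
Hence $N(F(X)-v)\le\lambda_WN(X)$, and $\rho_N\le1+\lambda_W$.

\textbf{Step 2: The trap.} Suppose that $\theta=1/(\gamma(1+\lambda_W))$ is less than one. For each $\sigma\in\{-1,1\}^K$, put $v_k=\theta\sigma_km_k$. Define an array $X_\sigma$ on the cells of a $K\times K$ game by
\begin{align*}
X_\sigma(i,j)&=v+(1-\theta)(m_ie_i-m_je_j)&&(i\ne j),\\
X^k_\sigma(k,k)&=v_k,\qquad X^l_\sigma(k,k)=v_k+\theta\sigma_k(m_k+m_l)&&(l\ne k).
\end{align*}
In table $k$, the other entries of row $k$ equal $v_k+(1-\theta)m_k$. The other entries of column $k$ equal $v_k-(1-\theta)m_k$. So $(k,k)$ is a strict saddle point of table $k$. By \eqref{eq:perron},
\[
\gamma F^k(X_\sigma)=\gamma(v_k+\theta\sigma_k\lambda_Wm_k)=\sigma_km_k .
\]
The vectors $\gamma F(X_\sigma)$ are therefore the vertices of the box $\prod_k[-m_k,m_k]$.

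Each off-diagonal profile lies in this box. The profile $X_\sigma(k,k)$ lies in it after subtracting $(v_k+\theta\sigma_km_k)\one$, and it is not constant. Thus the arrays $X_\sigma$ form a trap at $\gamma$. This proves (c). \qed

\section{Proof of Theorem~\ref{thm:example}}

\textbf{Step 1: The game.} The states are $+$, $-$, $u$, $s_0$ and $o$. The first two are $2\times2$ games with rewards
\[
r(+)=\begin{pmatrix}1&\frac{1-\gamma}2\\[2pt]\frac{1+\gamma}2&\gamma\end{pmatrix},\qquad r(-)=-r(+)^\top .
\]
Cell $(1,2)$ at $+$ and cell $(2,1)$ at $-$ leave the state unchanged. All other cells switch between $+$ and $-$. At the remaining states the minimizer has a single action.
\begin{itemize}
\item At $u$, action 1 pays $0$ and leads to $+$. Action 2 pays $\gamma$ and leads to $-$.
\item At $s_0$, action 1 pays $0$ and leads to $u$. Action 2 pays $\gamma^2/4$ and leads to $o$.
\item The state $o$ has one action, pays $0$ and is absorbing.
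\end{itemize}
No transition leads to $s_0$.

Let $v_c$ equal $\pm c$ at the states $\pm$ and $0$ elsewhere, and put $Q^{(c)}=r+\gamma Pv_c$. Then $Q^{(c)}(-)=-Q^{(c)}(+)^\top$ and $Q^{(c)}(u)=(\gamma c,\gamma-\gamma c)$. Also $Q^{(0)}=r$, and
\[
Q^{(1)}(+)=\begin{pmatrix}1-\gamma&\frac{1+\gamma}2\\[2pt]\frac{1-\gamma}2&0\end{pmatrix},\qquad
Q^{(1/2)}(+)=\begin{pmatrix}1-\frac\gamma2&\frac12\\[2pt]\frac12&\frac\gamma2\end{pmatrix}.
\]

\textbf{Step 2: The true solution.} The matrix $Q^{(1/2)}(+)$ has a strict saddle point at $(1,2)$ with value $1/2$. Hence $Q^{(1/2)}(-)$ has value $-1/2$, and $Q^*=Q^{(1/2)}$ at $+$, $-$, $u$ and $o$. The value of $u$ is $\gamma/2$, so $Q^*(s_0)=(\gamma^2/2,\gamma^2/4)$.

\textbf{Step 3: The selections.} Since $1/3<\gamma<1$,
\[
\frac{1-\gamma}2<\gamma<\frac{1+\gamma}2,\qquad\frac{1-\gamma}2<1-\gamma<\frac{1+\gamma}2 .
\]
By the first pair of inequalities, $Q^{(0)}$ has a strict saddle point at $(2,2)$ in both states $\pm$. It selects action 2 at $u$. The entries of $Q^{(1)}$ at these selections, and at $o$, are all zero.

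By the second pair, $Q^{(1)}$ has a strict saddle point at $(1,1)$ in both states $\pm$. It selects action 1 at $u$. The entries of $Q^{(0)}$ at these selections, and at $o$, are given by $v_1$. The table $\theta Q^{(1)}$ makes the same selections at these states for all $\theta>0$, and also for $\theta=0$ by the tie-breaking convention.

\textbf{Step 4: The trajectory.} Since $\alpha_1=1$ and both tables start at zero, the first iteration sets one table to $r=Q^{(0)}$. Listing that table first, the pair is $(Q^{(0)},\theta Q^{(1)})$ with $\theta=0$. At any pair of this form, Step 3 shows that the first table has target $Q^{(0)}$ and the second has target $Q^{(1)}$. So the form is preserved, and each update of the second table multiplies $1-\theta$ by $1-\alpha_t$.

The quantity $1-\theta$ is nonnegative and nonincreasing. Its expectation after iteration $T$ is $\prod_{t=2}^T(1-\alpha_t/2)$, which tends to zero. Thus the pair converges almost surely to $(Q^{(0)},Q^{(1)})$.

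Both limits differ from $Q^*$ by exactly $\gamma/2$ in every entry at $+$, $-$ and $u$, and by less elsewhere. At $s_0$ both equal $(0,\gamma^2/4)$ and prefer action 2, although action 1 is strictly better. \qed

\section{Proof of Corollary~\ref{cor:repair}}

(a) The mean rule is $F^k=\frac1K\sum_iF^i_W$, which does not depend on $k$. So $\rho_{\spn}=0$. Condition \eqref{eq:rule} holds with $\Lambda=2$, because
\[
|F_W^i(X)-\val(X^k)|\le\spn(X)+|\val(X^i)-\val(X^k)|\le2\spn(X).
\]
Apply Theorem~\ref{thm:upper}.

(b) Let $\phi(\pi,M)=\min_j\sum_i\pi_iM(i,j)$. This function is concave and nonexpansive in $M$, and $\val(M)=\max_\pi\phi(\pi,M)$. Hence \eqref{eq:rule} holds with $\Lambda=1$. Since $\pi^2$ is optimal for $X^2$,
\[
F^1(X)-F^2(X)=\phi(\pi^1,X^2)-\phi(\pi^2,X^1)\le\phi(\pi^2,X^2)-\phi(\pi^2,X^1)\le\spn(X).
\]
The same holds with the tables exchanged. So $\rho_{\spn}\le1$, and Theorem~\ref{thm:upper} applies. Finally, independence and Jensen's inequality give $\E[F^k(X)\mid X^k]\le\phi(\pi^k,M)\le\val(M)$. \qed

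\end{document}
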